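# A Short Proof of Contractivity for the Distributional Successor Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof that the Bellman operator of the distributional successor measure is a $\gamma$-contraction in the nested Wasserstein distance. The original proof, by Wiltzer et al. (2024), builds couplings at two levels and integrates a family of them over the next state. We instead integrate one scalar inequality twice. The argument covers every Polish state space, makes no moment assumption, and needs no measurable selection. Its only lemma is classical, and we include a proof of it, so nothing is assumed from optimal transport.

## 1. Introduction

Distributional reinforcement learning (Bellemare et al., 2017; 2023) studies the law of an agent's return, while the successor representation (Dayan, 1993) separates the dynamics from the reward. Wiltzer et al. (2024) combine these ideas in the *distributional successor measure* (DSM), the law of a trajectory's discounted state occupancy. Their main theoretical guarantee is that the associated Bellman operator is contractive, so dynamic programming converges to the DSM.

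The difficult step is the average over the next state. The original proof chooses a near-optimal coupling at each next state, pushes these couplings forward, integrates them, and checks the marginals. It then makes a second construction for the inner distance. On an uncountable state space, the first construction also needs the couplings to be chosen measurably, which that proof does not address (see Appendix B.1).

This paper averages real numbers in place of couplings, using the test-function method of Hutchinson (1981). One lemma, applied on the state space and then on its space of probability measures, handles both levels.

## 2. Background

For a Polish space $\mathcal Y$, let $\mathscr P(\mathcal Y)$ be its Borel probability measures with the weak topology. This space is again Polish. We write $C_b(\mathcal Y)$ for the bounded continuous real functions, $\langle f,\mu\rangle=\int f\,\mathrm d\mu$, and $h_\sharp\mu$ for the image of $\mu$ under $h$. We set $0\cdot\infty=0$.

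### 2.1. The Distributional Successor Measure

Fix a Polish metric space $(\mathcal X,d)$, a discount $\gamma\in[0,1)$, and the Markov kernel $p^\pi$ of a policy $\pi$. For the chain $(X_t)_{t\ge0}$ started at $x$, the random occupancy measure and the DSM are

$$
M=(1-\gamma)\sum_{t\ge0}\gamma^t\delta_{X_t},
\qquad
\daleth^\pi(x)=\mathrm{Law}(M).
$$

For a bounded measurable reward $r$, termwise integration shows that $\langle r,M\rangle/(1-\gamma)$ is the return. Thus $\daleth^\pi$ determines the return distribution of every such reward.

Let $\mathrm b_x(\theta)=(1-\gamma)\delta_x+\gamma\theta$. The Bellman operator acts on maps $\daleth:\mathcal X\to\mathscr P(\mathscr P(\mathcal X))$ by

$$
(\mathcal T^\pi\daleth)(x)=\int(\mathrm b_x)_\sharp\daleth(x')\;p^\pi(\mathrm dx'\mid x).
\tag{1}
$$

These maps are understood to be measurable, so that (1) is defined. The operator preserves measurability because $(x,\theta)\mapsto\mathrm b_x(\theta)$ is continuous.

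### 2.2. Wasserstein Distances

For a lower semicontinuous cost $c:\mathcal Y^2\to[0,\infty]$, put

$$
w_c(\mu,\nu)=\inf\{\langle c,\Gamma\rangle:\Gamma\text{ is a coupling of }\mu\text{ and }\nu\}.
$$

The inner distance is $w_d$ on $\mathscr P(\mathcal X)$. The outer distance is $W=w_{w_d}$ on $\mathscr P(\mathscr P(\mathcal X))$; Lemma 3.3 shows that $w_d$ is an admissible cost. Finally,

$$
\overline W(\daleth_1,\daleth_2)=\sup_{x\in\mathcal X}W(\daleth_1(x),\daleth_2(x)).
$$

All three distances may be infinite.

## 3. Contractivity of the Bellman Operator

The first two statements are the contraction and convergence results of Wiltzer et al. (2024, Section 3.2). Appendix A contains the proofs.

**Proposition 3.1 (Contraction).** *For every Polish metric space $(\mathcal X,d)$ and all $\daleth_1,\daleth_2$,*

$$
\overline W(\mathcal T^\pi\daleth_1,\mathcal T^\pi\daleth_2)\le\gamma\,\overline W(\daleth_1,\daleth_2).
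$$

**Corollary 3.2 (Convergence).** *Suppose $\mathcal X$ has finite diameter $D$, as it does when it is compact. From any $\daleth_0$, the iterates $\daleth_{k+1}=\mathcal T^\pi\daleth_k$ satisfy $\overline W(\daleth_k,\daleth^\pi)\le\gamma^kD$.*

Call $f,g\in C_b(\mathcal Y)$ a *test pair for $c$* if $f(y)-g(y')\le c(y,y')$ for all $y,y'$. Our one tool is the following classical form of Kantorovich duality.

**Lemma 3.3 (Test pairs).** *If $\mathcal Y$ is Polish and $c:\mathcal Y^2\to[0,\infty]$ is lower semicontinuous, then $w_c$ is jointly convex and lower semicontinuous, and*

$$
w_c(\mu,\nu)=\sup\{\langle f,\mu\rangle-\langle g,\nu\rangle:(f,g)\text{ is a test pair for }c\}.
\tag{2}
$$

Since $w_c$ inherits the hypothesis placed on $c$, the lemma can be applied twice in succession. Proposition 3.1 then follows by integrating the inequality

$$
F(\mathrm b_x\theta)-G(\mathrm b_x\theta')\le\gamma\,w_d(\theta,\theta'),
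$$

which holds for every test pair $(F,G)$ for $w_d$.

## 4. Related Work

The statements above are due to Wiltzer et al. (2024), whose coupling argument draws on Amortila et al. (2020). Couplings are also used for scalar returns (Bellemare et al., 2023) and in recent work on vector returns (Mohammadi et al., 2026). On general state spaces, such an argument can be completed by measurable selection; see Villani (2009, Corollary 5.22) for continuous costs. One could instead quote the convexity of transport costs under integral mixtures (Villani, 2009, Theorem 4.8), but that is exactly the difficult step. We use neither result.

Proving a contraction by composing test functions with the contracting maps goes back at least to Hutchinson (1981), for self-similar measures. The closest work in reinforcement learning is Lee and Kosorok (2024), who start from the Kantorovich–Rubinstein formula and prove contractivity for returns in a separable Banach space. To transfer their argument to the DSM, one must first embed the state distributions isometrically in such a space. When $d$ is unbounded, no embedding covers all of $\mathscr P(\mathcal X)$, because $w_d$ takes infinite values. These values do occur: for $0<\gamma<1$, the chain $X_t=\gamma^{-t}$ on $\mathbb R$ has $w_d(M,\delta_0)=\infty$. Test pairs remove both the embedding and the moment restriction.

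Our proof of Lemma 3.3 is the known argument from convexity in the marginals. It appears in Bouchitté (2020, Section 4) for compact spaces, and in Backhoff-Veraguas et al. (2019) for more general costs on Polish spaces. In a similar spirit, Golse (2023) uses duality to prove the Wasserstein triangle inequality.

## 5. Conclusion

Contractivity of the DSM Bellman operator follows from one pointwise inequality and two integrations. The tools are classical. Our contribution is to arrange them so that the full statement needs no state-indexed family of couplings, no selection theorem, and no Banach-space embedding.

## Appendix A. Proofs

### A.1. Distributional Dynamic Programming

**Proposition 3.1 (restated).** $\overline W(\mathcal T^\pi\daleth_1,\mathcal T^\pi\daleth_2)\le\gamma\,\overline W(\daleth_1,\daleth_2)$.

*Proof.* By Lemma 3.3, $w_d$ is convex and lower semicontinuous. Fix $x$ and a test pair $(F,G)$ for $w_d$. Convexity and $w_d(\delta_x,\delta_x)=0$ give, for all $\theta,\theta'\in\mathscr P(\mathcal X)$,

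$$
F(\mathrm b_x\theta)-G(\mathrm b_x\theta')
\le w_d(\mathrm b_x\theta,\mathrm b_x\theta')
\le\gamma\,w_d(\theta,\theta').
\tag{3}
$$

For any state $x'$, integrate (3) against an arbitrary coupling of $\daleth_1(x')$ and $\daleth_2(x')$. The left side depends only on the marginals, so taking the infimum over couplings gives

$$
\langle F\circ\mathrm b_x,\daleth_1(x')\rangle-\langle G\circ\mathrm b_x,\daleth_2(x')\rangle
\le\gamma\,\overline W(\daleth_1,\daleth_2).
$$

The left side is bounded and measurable in $x'$. Integrating against $p^\pi(\mathrm dx'\mid x)$ and using (1),

$$
\langle F,(\mathcal T^\pi\daleth_1)(x)\rangle-\langle G,(\mathcal T^\pi\daleth_2)(x)\rangle
\le\gamma\,\overline W(\daleth_1,\daleth_2).
$$

Take the supremum over $(F,G)$, using (2) with $c=w_d$, and then over $x$. ∎

**Corollary 3.2 (restated).** *If $\mathcal X$ has finite diameter $D$, then $\overline W(\daleth_k,\daleth^\pi)\le\gamma^kD$.*

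*Proof.* The map $m(x_0,x_1,\dots)=(1-\gamma)\sum_t\gamma^t\delta_{x_t}$ is continuous by dominated convergence, so $\daleth^\pi$ is well defined and measurable. Along each trajectory from $x$,

$$
M=\mathrm b_x\big(m(X_1,X_2,\dots)\big).
$$

By the Markov property, $m(X_1,X_2,\dots)$ has conditional law $\daleth^\pi(X_1)$ given $X_1$. Hence $\daleth^\pi=\mathcal T^\pi\daleth^\pi$.

The bound $d\le D$ passes to $w_d$ and then to $W$. Applying Proposition 3.1 $k$ times gives $\overline W(\daleth_k,\daleth^\pi)\le\gamma^k\,\overline W(\daleth_0,\daleth^\pi)\le\gamma^kD$. ∎

### A.2. Test Pairs

We use three textbook facts.

- **Prokhorov.** A family of probability measures on a Polish space is relatively compact if and only if it is tight (Billingsley, 1999).
- **Portmanteau.** If $\Gamma_n\to\Gamma$ weakly and $c$ is lower semicontinuous with values in $[0,\infty]$, then $\langle c,\Gamma\rangle\le\liminf_n\langle c,\Gamma_n\rangle$ (Billingsley, 1999).
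- **Hahn–Banach.** A convex lower semicontinuous function from a Hausdorff locally convex space to $[0,\infty]$ is the supremum of its continuous affine minorants (Ekeland and Temam, 1976, Chapter I, Proposition 3.1).

**Lemma 3.3 (restated).** *The cost $w_c$ is jointly convex, lower semicontinuous, and given by (2).*

*Proof.* Convexity holds because the marginals and the cost of a coupling are linear in the coupling.

For lower semicontinuity, let $(\mu_n,\nu_n)\to(\mu,\nu)$ with $w_c(\mu_n,\nu_n)\le t<\infty$, and take couplings $\Gamma_n$ of cost at most $t+1/n$. Their marginals are tight, so the $\Gamma_n$ are tight and have a subsequential limit. That limit couples $\mu$ and $\nu$, and by portmanteau it costs at most $t$.

In (2), the inequality $\ge$ follows by integrating $f(y)-g(y')\le c(y,y')$ against any coupling.

For $\le$, give the finite signed measures the weak topology induced by $C_b(\mathcal Y)$. The set $\mathscr P(\mathcal Y)$ is closed and convex there, being defined by $\langle1,\mu\rangle=1$ and $\langle f,\mu\rangle\ge0$ for all nonnegative $f\in C_b(\mathcal Y)$. So $w_c$, extended by $+\infty$ outside $\mathscr P(\mathcal Y)^2$, is the supremum of its continuous affine minorants. On probability measures, each minorant has the form $\langle f,\mu\rangle-\langle g,\nu\rangle$ with $f,g\in C_b(\mathcal Y)$, after its constant term is absorbed into $f$. Evaluating at $(\delta_y,\delta_{y'})$ gives $f(y)-g(y')\le c(y,y')$, so $(f,g)$ is a test pair. ∎

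## Appendix B. Further Discussion and Extensions

Appendix A does not depend on this section.

### B.1. Measurability in the Coupling Argument

Optimal couplings chosen arbitrarily at each next state need not be integrable. Let $\mathcal X=[0,3]$ with uniform transitions, and take the constant maps

$$
\daleth_1\equiv\tfrac12(\delta_{\delta_0}+\delta_{\delta_1}),
\qquad
\daleth_2\equiv\tfrac12(\delta_{\delta_2}+\delta_{\delta_3}).
$$

Every coupling costs $2$, so both matchings are optimal. Match $\delta_0$ to $\delta_2$ when $x'$ lies in a set $S$ that is not Lebesgue measurable, and to $\delta_3$ otherwise. The mass at $(\delta_0,\delta_2)$ is then $\frac12\mathbf 1_S(x')$, which cannot be integrated. A constant choice repairs this example, but a general coupling proof must show that a measurable choice exists.

### B.2. Wasserstein Distances of Other Orders

For inner order $p$ and outer order $q$, both in $[1,\infty)$, the nested distance is $(w_c)^{1/q}$ with $c=(w_{d^p})^{q/p}$. By Lemma 3.3, $c$ is lower semicontinuous, and convexity of $w_{d^p}$ gives

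$$
c(\mathrm b_x\theta,\mathrm b_x\theta')\le\gamma^{q/p}c(\theta,\theta').
$$

Using this in (3), the same proof yields the contraction factor $\gamma^{1/p}$.

This factor is optimal whenever there are two states $u\ne v$. The constant maps $\delta_{\delta_u}$ and $\delta_{\delta_v}$ are at distance $d(u,v)$, and their images under $\mathcal T^\pi$, evaluated at $u$, are at distance $\gamma^{1/p}d(u,v)$.
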